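\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\kl}{\mathrm{kl}}

\title{Exact Minimax Regret for Bandits with a Variation Budget\\ and Infrequent Near-Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When the mean rewards of a $K$-armed bandit may move by a total amount $V$ over $T$ epochs, the minimax regret against a dynamic oracle is of order $V^{1/3}T^{2/3}$. The instances behind this rate keep the two best arms almost tied at all times. We determine how far the rate improves when near-ties are infrequent, in the sense that the gap between these arms is below $x$ on at most a fraction $Mx$ of the horizon. If $V\to\infty$ and $V=o(T)$, the minimax regret is
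\[
(1+o(1))\sqrt{\frac{(K-1)\,M\,V\,T\,\log(T/V)}{2\varphi^{5}}},\qquad \varphi=\frac{1+\sqrt5}{2}.
\]
The order is the same for any fixed $V\ge2$. In particular, regret of order $\sqrt{VT}$ is unattainable. We also find the order of the minimax regret when $Mx$ is replaced by $Mx^\alpha$, for every $\alpha\ge0$.
\end{abstract}

\section{Introduction}

\paragraph{Background and motivation.}
The stationary multi-armed bandit (MAB) problem has two complementary theories. If the arms can be arbitrarily close, the regret is of order $\sqrt T$. If they are separated, it is logarithmic, and Lai and Robbins (1985) identified the leading constant.

Besbes, Gur and Zeevi (2019) extended the first theory to mean rewards that change over time, subject to a budget $V$ on their total variation. They showed that the minimax regret, relative to an oracle that always pulls the currently best arm, is of order $V^{1/3}T^{2/3}$. In their lower bound the gap between the two best arms is of order $(V/T)^{1/3}$ at \emph{every} epoch. Their numerical examples look quite different. There the mean rewards are sinusoids that cross and move apart, so the time spent with a gap below $x$ is proportional to $x$. This raises the question of how far their guarantee can be improved when near-ties are this infrequent, while nature remains free to spend its budget whenever it likes.

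\paragraph{Main contributions.}
We answer this question, including the leading constant when the budget grows.

\emph{A lower bound.} One might expect the answer to be $\sqrt{VT}$, the rate associated with $V$ changes of constant size. Theorem~\ref{thm:low} shows that every policy loses a further factor $\sqrt{\log(T/V)}$. No single gap size forces this. Nature has to divide its budget evenly among logarithmically many scales.

\emph{A policy with the same constant.} Theorem~\ref{thm:up} matches the lower bound to within a factor $(1+o(1))\sqrt{(V+1)/(V-1)}$. The constant contains the golden ratio $\varphi$, because nature's most damaging move is to lift an arm that trails by $a$ until it leads by $a/\varphi$. The upper bound comes from a guarantee that holds for every sequence of mean rewards (Proposition~\ref{prop}).

\emph{The spectrum of rates.} Suppose that gaps below $x$ occupy a fraction $O(x^\alpha)$ of the horizon. Theorem~\ref{thm:alpha} shows that the minimax regret decreases from $V^{1/3}T^{2/3}$ at $\alpha=0$ and stops improving at $\sqrt{VT}$ once $\alpha>1$. The case $\alpha=1$ of crossing curves is the critical one.

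\paragraph{Contrast with related work.}
Our restriction on near-ties is a temporal version of the margin condition of Mammen and Tsybakov (1999); see Rigollet and Zeevi (2010) for bandits with covariates. The closest precedent is Combes and Proutiere (2014, Assumption~1). They combine such a condition with a limit $\sigma$ on the change per epoch, and obtain average regret $O(\sigma^{1/4}\log(1/\sigma))$. Further gap-dependent bounds are given by Krishnamurthy and Gopalan (2021) and Suk (2024) for smooth drift, and by Fiandri et al.\ (2024) for sliding-window policies. Standard arguments of this type give $\sqrt{VT}\log(T/V)$ in our problem (see \S\ref{sec:disc}). To our knowledge, neither the correct order nor the constant was known.

Other refinements of the variation-budget bound use the number of switches of the best arm (Suk and Kpotufe 2022; Abbasi-Yadkori et al.\ 2023) or the reward variance (Wei et al.\ 2016; Zhang 2026). Auer et al.\ (2019) and Chen et al.\ (2019) remove the need to know the amount of change, up to logarithmic factors.

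We use several existing ideas. Hiding an improvement in a rarely pulled arm is the lower bound device of Garivier and Moulines (2011), and our change of measure is in the style of Garivier et al.\ (2019). Our elimination routine is a variant of that of Auer and Ortner (2010). Our policy checks inferior arms by short sequential tests (Wald 1947). Such tests appear in dynamic sampling (Assaf 1988) and in the budgeted exploration policy of Jia et al.\ (2023), and gap-dependent checks of inferior arms appear in Auer et al.\ (2019). The new elements are the multi-scale construction and an exact accounting of detection delay against variation.

\paragraph{Structure of the paper.}
The model is set out in \S\ref{sec:form}, and the bounds and the policy in \S\ref{sec:main}. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

There are $K\ge2$ arms and $T$ epochs. Arm $k$ has reward $X_t^k\in[0,1]$ at epoch $t$, with mean $\mu_t^k$. The reward vectors are independent across epochs, and their laws are fixed before play begins. A policy $\pi$ selects an arm $\pi_t$ using the rewards it has collected and its own randomization. Let $\mu_t^*\ge\mu_t^\circ$ be the two largest coordinates of $\mu_t$. The regret of $\pi$ is
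\[
R^\pi(\mu,T)=\E\sum_{t=1}^T\left(\mu_t^*-\mu_t^{\pi_t}\right).
\]

\paragraph{Variation and near-ties.}
Put $\mu_{T+1}=\mu_T$. The \emph{variation} of a set $I$ of consecutive epochs is $\sum_{t\in I}\|\mu_{t+1}-\mu_t\|_\infty$, and $\cV=\cV(\mu)$ is that of the whole horizon. The \emph{gap} at epoch $t$ is $g_t=\mu_t^*-\mu_t^\circ$. For $V\ge2$, $M\ge1$ and $\alpha\ge0$, let $\mathcal L_\alpha(V,M)$ consist of the sequences with
\begin{equation}\label{eq:class}
\cV(\mu)\le V\qquad\text{and}\qquad \#\{t\le T:g_t\le x\}\le Mx^\alpha T\quad\text{for all }x\ge V/T.
\end{equation}
The cutoff $V/T$ serves only to permit occasional exact ties. For $\alpha=0$ the second condition is vacuous, and we recover the uncertainty set of Besbes et al.\ (2019).

\paragraph{An example.}
The sinusoidal instance used in the experiments of that paper has
\[
g_t=0.6\,\left|\sin\left(\frac{5\pi Vt}{3T}\right)\right|.
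\]
If $g_t\le x$, then $t$ is within $xT/(2V)$ of one of at most $5V/3+3/2$ zeros of the sine. For $x\ge V/T$, each zero accounts for at most $2xT/V$ epochs. So the second condition in \eqref{eq:class} holds with $\alpha=1$ and $M=5$.

\paragraph{Minimax regret.}
We study
\[
\mathcal R_\alpha^*(V,T)=\inf_\pi\ \sup_{\mu\in\mathcal L_\alpha(V,M)}R^\pi(\mu,T),
\]
where the supremum includes all reward laws with the given means. The policy may know $T,V,M$ and $\alpha$. We hold $K,M,\alpha$ fixed and let $T/V\to\infty$. All estimates are uniform over $V\ge2$. We write
\[
\varphi=\frac{1+\sqrt5}2,\qquad \kappa=\frac{K-1}{2\varphi^5},\qquad \Psi(v)=\sqrt{\kappa\,M\,v\,T\log(T/V)}.
\]

\section{Analysis of the Minimax Regret}\label{sec:main}

\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:low}
Even if rewards are restricted to be Bernoulli,
\[
\mathcal R_1^*(V,T)\ge(1-o(1))\,\Psi(V-1).
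\]
\end{theorem}

\paragraph{Key ideas in the proof of Theorem \ref{thm:low}.}
Suppose that the leading arm has mean $1/2$, that the others trail by a small amount $a$, and that the policy pulls each of them with frequency $x$. Nature lifts one trailing arm until it leads by $y\le a$. The former leader's rewards are unaffected, and the policy needs about $1/(2x(a+y)^2)$ epochs to react. The lift uses variation $a+y$. Restoring the original configuration, with the roles of the two arms exchanged, uses a further $a$. The regret per unit of variation is thus
\[
\frac{y}{2x(a+y)^2(2a+y)}.
\]
This is largest at $y=a/\varphi$, where it equals $1/(2\varphi^5xa^2)$. To hold it down to a level $\lambda$, the policy must incur exploration regret $(K-1)ax=\kappa/(\lambda a)$ per epoch. Its total regret is then about
\begin{equation}\label{eq:heur}
\lambda V+\frac\kappa\lambda\sum_t\frac1{g_t}.
\end{equation}
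This reasoning applies to gaps between $\lambda^{-1/2}$ and $1$. Under \eqref{eq:class}, every dyadic scale in this range can contribute equally to the sum, which reaches $\frac12MT\log\lambda$. Minimizing over $\lambda$ gives $\Psi(V)$.

\subsection{An asymptotically optimal policy}

The policy below attains \eqref{eq:heur}. From time to time it \emph{surveys} the arms to locate the two largest means. Between surveys it mostly pulls the leader, and it \emph{audits} each other arm by granting it a small credit to play with. If the gap is too small to measure, or a change is detected, it falls back on elimination.

\medskip\hrule\medskip
\noindent\textbf{Audit policy.} Inputs: a large number $\lambda$ and an integer $w\in[\lambda/\sqrt\Lambda,\lambda]$, where $\Lambda=\log\lambda$.

\smallskip\noindent
Let $\varepsilon$ be the power of two in $[\Lambda^4/\sqrt\lambda,\,2\Lambda^4/\sqrt\lambda)$. Set $n(\delta)=\lceil5\Lambda/\delta^2\rceil$, $n=n(\varepsilon)$ and $Q=\lceil\Lambda^4\rceil$.

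\begin{enumerate}
\item \emph{Schedule.} Cut the horizon into rounds of $w$ epochs, playing any leftover epochs arbitrarily. Draw $U$ uniformly from $\{1,\dots,Q\}$. A batch begins at each of the rounds $U,U+Q,U+2Q,\dots$ The first round of a batch runs a survey, followed by elimination. If the survey makes a record, the next rounds of the batch are audit rounds, up to and including the first that raises an alarm. All other rounds run elimination.

\item \emph{Survey.} Start with all arms active. For $\delta=\frac12,\frac14,\dots,\varepsilon$:
\begin{itemize}
\item Pull each active arm $n(\delta)$ times. Let $c\ge s$ be the two largest averages in this phase, and let $i$ attain $c$.
\item If $c-s\ge\Lambda\delta$, record $(i,c,s)$ and stop. Otherwise drop the arms with average below $c-2\Lambda\delta$.
\end{itemize}

\item \emph{Audit round.} Set $a=c-s$, $\;b=s+\varphi a/2$ and $B=w/(4\varphi^4\lambda a)$.
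\begin{itemize}
\item Pull arm $i$ a total of $n$ times. Raise an alarm if the average is below $c-3a/\Lambda$.
\item For each $k\ne i$ in turn, open a balance of $B$. Pull $k$ while the balance is positive, at most $n$ times, adding $X_t^k-b$ after each pull. Raise an alarm if the final balance is positive.
\item Pull arm $i$ for the rest of the round.
\end{itemize}

\item \emph{Elimination.} Start with all arms active. For $\delta=\frac12,\frac14,\dots$ with $\delta\ge w^{-1/2}$, pull each active arm $\lceil\delta^{-2}\log(ew\delta^2)\rceil$ times, and drop those whose average in this phase is more than $4\delta$ below the largest. Afterwards pull any active arm. Stop when the round ends.
\end{enumerate}
\hrule\medskip

Since $n=O(\lambda/\Lambda^7)$, surveys and audits fit within a round. The threshold $b$ lies midway between a trailing arm's level and the level to which nature would like to lift it. To state the guarantee, define the non-increasing function
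\[
F(g)=\frac{\log(e\sqrt w\,\bar g)}{\bar g},\qquad \bar g=\max\{g,w^{-1/2}\},
\]
and put
\[
H=\sum_{t=1}^T\frac1{\max\{g_t,\lambda^{-1/2}\}},\qquad
G=\sum_{t:\,g_t\le x_0}F(g_t),\qquad x_0=\frac{\Lambda^6}{\sqrt\lambda}.
\]

\begin{proposition}[A bound for every sequence]\label{prop}
For every $T$ and $\mu$, the Audit policy satisfies
\[
R^\pi(\mu,T)\le(1+o(1))\left[\lambda(\cV+1)+\frac{\kappa H}{\lambda}\right]+C\left[w(\cV+1)+\frac{T+G}{w}\right].
\]
Here $C$ depends only on $K$, and the $o(1)$ term depends only on $K$ and $\lambda$ and vanishes as $\lambda\to\infty$.
\end{proposition}

\begin{theorem}[Asymptotic optimality]\label{thm:up}
With $\lambda=\Psi(V+1)/(2(V+1))$ and $w=\lceil\lambda/\sqrt\Lambda\rceil$, the Audit policy has regret at most $(1+o(1))\Psi(V+1)$ on $\mathcal L_1(V,M)$.
\end{theorem}

Together, Theorems \ref{thm:low} and \ref{thm:up} give $\mathcal R_1^*(V,T)\asymp\sqrt{VT\log(T/V)}$ for all $V\ge2$. If also $V\to\infty$, they give
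\[
\mathcal R_1^*(V,T)=(1+o(1))\sqrt{\frac{(K-1)\,M\,V\,T\log(T/V)}{2\varphi^5}}.
\]

\subsection{Extensions and discussion}\label{sec:disc}

\paragraph{Other frequencies of near-ties.}
Away from $\alpha=1$ a single scale of gaps dominates, and the logarithm disappears.

\begin{theorem}[Other margin exponents]\label{thm:alpha}
With constants depending only on $K,M,\alpha$,
\[
\mathcal R_\alpha^*(V,T)\asymp
\begin{cases}
V^{\frac{1+\alpha}{3+\alpha}}\,T^{\frac2{3+\alpha}},&0\le\alpha<1,\\[2pt]
\sqrt{VT},&\alpha>1.
\end{cases}
\]
\end{theorem}

\paragraph{What should be remembered.}
For $\alpha<1$ it is enough to restart elimination in every round. At $\alpha=1$, Lemma~\ref{lem:elim} below bounds the regret of that policy by $O(wV+T(\log w)^2/w)$, which is at best of order $\sqrt{VT}\log(T/V)$. One of the two logarithms pays for identifying the leader again in each round. The Audit policy avoids this by remembering the leader and two levels. It then needs only short tests, each of which is likely to miss the changes described above.

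\paragraph{Relation to the original experiments.}
For $V=3T^\beta$, Besbes et al.\ (2019) report regret exponents near $(2+\beta)/3$ on the sinusoidal instance. Proposition~\ref{prop} gives regret $O(T^{(1+\beta)/2}\sqrt{\log T})$ there. By Theorem~\ref{thm:low}, a better guarantee must use more than the budget and the frequency of near-ties. Smoothness of the paths is one such additional property (Krishnamurthy and Gopalan 2021).

\paragraph{Limitations.}
For bounded $V$ we determine the constant only to within a factor $\sqrt{(V+1)/(V-1)}$. The policy uses $V$ and $M$, through $\lambda$. Its logarithmic parameters were chosen to simplify the proof, and the error terms vanish slowly.

\appendix
\section{Proofs of main results}

Throughout, $\lambda$ is sufficiently large and $\Lambda=\log\lambda$. We write $\kl$ for the Bernoulli relative entropy, and use
\[
1+\frac1\varphi=\varphi,\qquad 2+\frac1\varphi=\varphi^2,\qquad 1-\frac\varphi2=\frac1{2\varphi^2}.
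\]

\subsection*{Proof of Theorem \ref{thm:low}}

We first bound the regret on a short interval with a given gap. We then concatenate such intervals with slowly increasing gaps.

\paragraph{Step 1 (A single slot).}
Let $m=\lceil\lambda\Lambda^2\rceil$, $u=\lceil\lambda\Lambda\rceil$ and $\ell=m+u$. For $a\in[\Lambda^2/\sqrt\lambda,\,1/8]$, put
\[
q(a)=\frac{\kappa m}{\varphi^2\lambda^2a^2}=O(\Lambda^{-2}),\qquad c_a=\frac{\kappa m}{\lambda a}.
\]
An \emph{$a$-slot} consists of $\ell$ epochs with Bernoulli rewards. One arm, the leader, has mean $1/2$, and the others have mean $1/2-a$. With probability $q(a)$ there is an \emph{upset}: a non-leader $k$ and a time $\tau\in\{1,\dots,m\}$ are drawn uniformly, and arm $k$ has mean $1/2+a/\varphi$ from epoch $\tau$ to the end of the slot.

\begin{lemma}\label{lem:slot}
Any policy, even one that knows the leader, has expected regret at least $(2-o(1))(1-4a^2)c_a$ in an $a$-slot, uniformly in $a$.
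\end{lemma}

\begin{proof}
Let $\PP_0$ be the law without an upset, and $\PP_{k,\tau}$ the law with upset $(k,\tau)$. Write the $\PP_0$-expected number of pulls of non-leaders as $(K-1)mx$, and put $z=2\varphi^5\lambda a^2x$. The regret under $\PP_0$ is $a(K-1)mx=zc_a$. This proves the claim if $z\ge2$. So assume $z<2$, which implies $x\le\Lambda^{-4}$.

From $\kl(p,p')=\int_p^{p'}\frac{t-p}{t(1-t)}\,dt$ we get
\[
\kl\left(\frac12-a,\ \frac12+\frac a\varphi\right)\le d:=\frac{2\varphi^2a^2}{1-4a^2}.
\]
Fix a lag $r\in\{0,\dots,u-1\}$. On the history that determines $\pi_{\tau+r}$, the chain rule bounds $\mathrm{KL}(\PP_0\|\PP_{k,\tau})$ by $d$ times the $\PP_0$-expected number of pulls of $k$ in epochs $\tau,\dots,\tau+r-1$. Each epoch lies in at most $r$ such windows. So the average of this divergence over $(k,\tau)$ is at most $drx$.

Let $p_r$ and $f_r$ be the averages over $(k,\tau)$ of $\PP_0(\pi_{\tau+r}=k)$ and $\PP_{k,\tau}(\pi_{\tau+r}\ne k)$, respectively. Then $p_r\le x$. With $h$ the binary entropy, data processing and joint convexity give
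\[
drx\ \ge\ \kl(1-p_r,f_r)\ \ge\ (1-p_r)\log(1/f_r)-h(p_r).
\]
Hence $f_r\ge(1-o(1))e^{-d'xr}$, where $d'=d/(1-\Lambda^{-4})$. After an upset, each pull of an arm other than $k$ costs at least $a/\varphi$. Upsets therefore contribute at least
\[
q(a)\frac a\varphi\sum_{r<u}f_r\ \ge\ (1-o(1))\,q(a)\frac a\varphi\cdot\frac{1-e^{-d'xu}}{d'x}
\ \ge\ (1-o(1))(1-4a^2)\,c_a\,\frac{1-e^{-z\Lambda/\varphi^3}}{z},
\]
with the fractions defined by continuity at zero. It remains to note that
\[
z+\frac{1-e^{-z\Lambda/\varphi^3}}z\ge2-o(1)\qquad\text{uniformly in }z\ge0.
\]
For $z\ge1/3$ this follows from $z+1/z\ge2$. For $z\le1/3$ the fraction, which decreases in $z$, is at least $3-o(1)$.
\end{proof}

\paragraph{Step 2 (The random sequence).}
Let $v=V-1$ and $\lambda=\Psi(v)/(2v)$. Then
\[
\lambda^2=\frac{\kappa MT\log(T/V)}{4v},\qquad \Lambda=\left(\tfrac12+o(1)\right)\log(T/V).
\]
Fix $\eta\in(0,1)$, and set
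\[
M'=(1-\eta)M,\qquad a_j=\frac{j\ell}{M'T},\qquad J=\left\{j\in\mathbb N:\ \Lambda^2/\sqrt\lambda\le a_j\le1/\Lambda\right\}.
\]
Since $T$ is at least of order $\lambda^2/\Lambda$, the smallest element of $J$ tends to infinity. Thus $\sum_{j\in J}1/j=(\frac12+o(1))\Lambda$, and
\begin{equation}\label{eq:mean}
\sum_{j\in J}q(a_j)\,\varphi^2a_j=\frac1\lambda\sum_{j\in J}c_{a_j}
=(1+o(1))\frac{\kappa M'T\Lambda}{2\lambda^2}=(1+o(1))(1-\eta)v.
\end{equation}

Draw independent Bernoulli variables $\zeta_j$ with means $q(a_j)$, for $j\in J$. Call $j$ \emph{open} if
\[
\sum_{j'\in J,\,j'<j}\zeta_{j'}\,\varphi^2a_{j'}\le v\qquad\text{and}\qquad\sum_{j'\in J,\,j'<j}\zeta_{j'}\le\frac{\eta j}2-1.
\]
The horizon begins with one slot of gap $a_j$ for each $j\in J$, in increasing order. These slots occupy at most $M'T/\Lambda\le T$ epochs. Slot $j$ has an upset exactly when $j$ is open and $\zeta_j=1$. The first leader is arm $1$, and the best arm at the end of a slot leads the next one. After the last slot, the best arm has mean $1$ and all others have mean $0$.

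\paragraph{Step 3 (Every realization is feasible).}
An upset in slot $j$ uses variation $\varphi a_j$. At the end of the slot, lowering the new leader by $a_j/\varphi$ and the old one by $a_j$ uses a further $a_j$. The total is $\varphi^2a_j$, so all upsets together use at most $v+\varphi^2/\Lambda$. Increasing the gaps from slot to slot uses at most $1/\Lambda$, and the final jump uses $1/2$. By the triangle inequality, $\cV\le v+1=V$.

The gap in slot $j$ is $a_j$, except after an upset, when it is $a_j/\varphi$. For every $j$, at most $\eta j/2$ slots with index at most $j$ contain an upset. Hence, for $x<1$,
\[
\#\{t:g_t\le x\}\le M'xT+\frac\eta2\,\varphi M'xT\le MxT.
\]
For $x\ge1$ the bound is trivial. So $\mu\in\mathcal L_1(V,M)$.

\paragraph{Step 4 (Regret along the horizon).}
By \eqref{eq:mean}, the first sum in the definition of openness has mean at most $(1-\eta/2)v$ and variance $O(v/\Lambda)$. The second has mean $O(j/\Lambda^2)$. By the inequalities of Chebyshev and Markov, each $j\in J$ is open with probability $1-o(1)$, uniformly in $j$.

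Openness is decided before slot $j$ begins. Conditionally on the past, an open slot is an $a_j$-slot, so Lemma~\ref{lem:slot} applies. The regret averaged over our random sequence is therefore at least
\[
(2-o(1))\sum_{j\in J}c_{a_j}=(1-o(1))(1-\eta)\,2\lambda v=(1-o(1))(1-\eta)\Psi(v).
\]
Since $\eta$ was arbitrary, the theorem follows.\qed

\subsection*{Proof of Proposition \ref{prop}}

We analyze the three routines and then sum their costs. The leading terms arise in Steps 3 and 4. Constants $C$ depend only on $K$. Hoeffding's inequality is always applied conditionally on the history at the start of the phase or test concerned.

\paragraph{Step 1 (Elimination).}

\begin{lemma}\label{lem:elim}
Suppose that elimination is run on all or the remainder of a round with variation $\xi$. Its expected regret is at most $C(w\xi+F(g_t))$, for every epoch $t$ of that round.
\end{lemma}

\begin{proof}
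Let $D_k=\mu_t^*-\mu_t^k$. A pull of $k$ costs at most $D_k+2\xi$, so it suffices to bound the sum of $D_k$ over the pulls. Put $\delta_0=\max\{\xi,\,w^{-1/2},\,g_t/20\}$, and consider the phases with $\delta\ge\delta_0$.

Except with probability $C(w\delta^2)^{-2}$, phase $\delta$ is \emph{accurate}, meaning that each average is within $2\delta$ of the corresponding $\mu_t^k$. As long as the phases are accurate, a best arm for $\mu_t$ survives, and all survivors of phase $\delta$ have $D_k\le8\delta$. Arms entering phase $\delta$ then have $D_k\le16\delta$. The expected cost of these phases, including everything after a first inaccurate one, is at most
\[
C\sum_{\delta\ge\delta_0}\left(\frac{\log(ew\delta^2)}\delta+\frac{w\delta}{(w\delta^2)^2}\right)\le CF(\delta_0).
\]
If all these phases are accurate, the survivors have $D_k\le16\delta_0$. When $\delta_0=g_t/20$, only the best arm remains. Otherwise the remaining pulls cost at most $16w\delta_0\le16(w\xi+F(\delta_0))$. Finally, $F(\delta_0)\le F(g_t/20)\le20F(g_t)$.
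\end{proof}

\paragraph{Step 2 (The survey).}
Fix $U$ and a batch $j$. Let $t_j$ be its first epoch, $\nu=\mu_{t_j}$, and $V_j$ its variation. Let $\xi_j\le V_j$ be the variation of its first round. Call the survey \emph{good} if, in each phase $\delta$, every average is within $\delta+\xi_j$ of the corresponding $\nu^k$. There are at most $K\Lambda$ averages, and each fails with probability at most $2\lambda^{-10}$. So the survey is good with probability at least $1-\lambda^{-9}$.

\begin{lemma}\label{lem:survey}
Let $\delta_j$ be the last phase of a good survey. Then $g_{t_j}\le6\Lambda\max\{\delta_j,\xi_j\}$, and the regret of the survey is at most $C(\Lambda^2/\delta_j+w\xi_j)$. If a record is made, then $a=c-s\ge\Lambda\varepsilon$ and
\begin{equation}\label{eq:rec}
|\nu^i-c|\le\rho,\qquad\Big|\max_{k\ne i}\nu^k-s\Big|\le\rho,\qquad\text{where }\rho=\frac a\Lambda+7\Lambda\xi_j.
\end{equation}
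\end{lemma}

\begin{proof}
Consider a phase $\delta\ge\xi_j$ that makes no record and in which the two best arms for $\nu$ are active. All errors are at most $2\delta$. These two arms have averages at least $s-4\delta>c-2\Lambda\delta$, so they survive. Every survivor has mean within $(2\Lambda+4)\delta\le3\Lambda\delta$ of $\max_k\nu^k$.

By induction, every arm entering any phase $\delta$ has mean within $6\Lambda\max\{\delta,\xi_j\}$ of $\max_k\nu^k$. At least two arms are always active, which gives the bound on $g_{t_j}$. The regret of phase $\delta$ is at most $Kn(\delta)(6\Lambda\delta+8\Lambda\xi_j)$. Summing over phases and using $n\Lambda\le w$ gives the regret bound.

At a record, $\varepsilon\le\delta_j\le a/\Lambda$. Moreover $c$ is within $\delta_j+\xi_j$ of $\nu^i$, and $s$ is within $\delta_j+\xi_j$ of the largest $\nu^k$ over active $k\ne i$. If $\delta_j\ge\xi_j$, the two best arms are active, so this largest value is $\max_{k\ne i}\nu^k$. Otherwise it is within $6\Lambda\xi_j$ of $\max_{k\ne i}\nu^k$. This proves \eqref{eq:rec}.
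\end{proof}

In Steps 3 and 4 we condition on a good survey that makes a record. By \eqref{eq:rec}, at every epoch $t$ of the batch,
\begin{equation}\label{eq:all}
|\mu_t^i-c|\le\frac a\Lambda+8\Lambda V_j,\qquad\Big|\max_{k\ne i}\mu_t^k-s\Big|\le\frac a\Lambda+8\Lambda V_j.
\end{equation}
In audit rounds we split the regret into an \emph{exploration cost} $\mu_t^i-\mu_t^{\pi_t}$ and a \emph{delay cost} $\mu_t^*-\mu_t^i$.

\paragraph{Step 3 (Exploration cost).}
A balance never falls below $-1$. By optional stopping, the expected sum of $b-\mu_t^k$ over one audit of arm $k$ is at most $B+1$.

Let $\gamma=(\varphi/2-1/\Lambda)^{-1}\in[1,2]$ and $z=s+a/\Lambda-\mu_t^k$. Then $\gamma(b-\mu_t^k)=a+\gamma z$. By \eqref{eq:all}, $z\ge-8\Lambda V_j$ and
\[
\mu_t^i-\mu_t^k\le a+z+8\Lambda V_j\le\gamma(b-\mu_t^k)+16\Lambda V_j.
\]
The expected exploration cost of an audit round is therefore at most
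\begin{equation}\label{eq:expl}
(K-1)\gamma(B+1)+Cn\Lambda V_j\le(1+o(1))\frac{\kappa w}{\lambda a}+C+Cn\Lambda V_j.
\end{equation}

\paragraph{Step 4 (Delay cost).}
Let $t_{j+1}$ be the first epoch after the batch, and define
\[
A_j=V_j+\mu^\circ_{t_{j+1}}-\mu^\circ_{t_j}.
\]
The added term charges nature in advance for lowering the second-largest mean again. That mean is $1$-Lipschitz in the supremum norm and lies in $[0,1]$. Hence $A_j\ge0$ and $\sum_jA_j\le\cV+1$. We claim that the expected delay cost of the batch is at most
\begin{equation}\label{eq:delay}
(1+o(1))\lambda A_j+C\lambda\Lambda\xi_j+CwV_j.
\end{equation}

For each round $r$ of the batch after the first, put
\[
l_r=\max_{t\in r}\mu_t^i,\qquad m_r=\max_{k\ne i}\,\min_{t\in r}\mu_t^k,\qquad y_r=m_r-l_r.
\]
Within round $r$, the delay cost per epoch exceeds $\max\{y_r,0\}$ by at most twice the variation of the round. Let $P_r$ be the probability of an alarm in round $r$, given that it is an audit round. At most one round of the batch raises an alarm, so $\sum_r\PP(r\text{ is an audit round})\,P_r\le1$. The expected delay cost is thus at most
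\[
2wV_j+\max_{r:\,y_r>0}\frac{wy_r}{P_r},
\]
where an empty maximum is zero. Fix $r$ with $y=y_r>0$. By \eqref{eq:rec},
\begin{equation}\label{eq:y}
y\le(s+\rho+V_j)-(c-\rho-V_j)\le14\Lambda\xi_j+2V_j.
\end{equation}

\emph{Case 1: $l_r<c-4a/\Lambda$.} Since $a/\Lambda\ge\varepsilon$, the test of arm $i$ raises an alarm with probability at least $1-\lambda^{-10}$. So $wy/P_r\le2wy$, and \eqref{eq:y} gives the claim.

\emph{Case 2: $l_r\ge c-4a/\Lambda$.} Let $k$ attain $m_r$. Throughout the round, its mean exceeds $b$ by at least
\[
\theta:=m_r-b\ \ge\ y+a\left(1-\frac\varphi2-\frac4\Lambda\right)\ \ge\ (1-o(1))\left(y+\frac a{2\varphi^2}\right).
\]
Hoeffding's lemma gives $\E e^{-8\theta(X_t^k-b)}\le1$. Hence $\exp(-8\theta\cdot\text{balance})$ is a nonnegative supermartingale. By the maximal inequality, the balance is exhausted with probability at most $e^{-8\theta B}$. So $P_r\ge1-e^{-8\theta B}$, and
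\[
\frac{wy}{P_r}\le wy+\frac{wy}{8\theta B}=wy+\frac{\lambda\varphi^4ay}{2\theta}.
\]
Now use the identity
\[
(y+2a)\left(y+\frac a{2\varphi^2}\right)-\frac{\varphi^4ay}2=\left(y-\frac a\varphi\right)^2\ge0.
\]
It yields
\begin{equation}\label{eq:gold}
\frac{wy}{P_r}\le wy+(1+o(1))\,\lambda\,(y+2a).
\end{equation}

To compare $y+2a$ with $A_j$, choose $t\in r$ with $\mu_t^i=l_r$. Arm $k$ rises by at least $m_r-s-\rho$ between $t_j$ and $t$. Both $i$ and $k$ have mean at least $l_r$ at epoch $t$, so $\mu_t^\circ\ge l_r$. The variation between $t$ and $t_{j+1}$ is therefore at least $l_r-\mu^\circ_{t_{j+1}}$. Also $\mu^\circ_{t_j}\le\max_{k'\ne i}\nu^{k'}\le s+\rho$. Together,
\[
A_j\ge(m_r-s-\rho)+(l_r-s-\rho)\ge y+2a\left(1-\frac5\Lambda\right)-14\Lambda\xi_j.
\]
With \eqref{eq:y} and \eqref{eq:gold}, this proves \eqref{eq:delay}.

\paragraph{Step 5 (Calm and rough batches).}
Call batch $j$ \emph{calm} if $V_j\le\varepsilon/(8\Lambda)$, and \emph{rough} otherwise. There are at most $8\Lambda\cV/\varepsilon$ rough batches. Write $\hat g_t=\max\{g_t,\lambda^{-1/2}\}$. A calm batch with a good survey has three properties.

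\begin{enumerate}
\item[(a)] By Lemma~\ref{lem:survey}, $\hat g_t\le7\Lambda\delta_j$ throughout the batch. Since $F(g_t)\le\Lambda/\hat g_t$, Lemmas \ref{lem:elim} and \ref{lem:survey} bound the regret of its first round by $C(\Lambda^3/\hat g_t+w\xi_j)$, for every $t$ in that round.

\item[(b)] If no record is made, then $\delta_j=\varepsilon$, so $g_t\le x_0$ throughout the batch.

\item[(c)] If a record is made, the errors in \eqref{eq:all} are at most $2a/\Lambda$, so $\hat g_t\le(1+4/\Lambda)a$. Each audited arm has mean at most $b-a/2$, and $B\le na/4$. An alarm of either kind then requires an average of $n$ rewards to deviate from its expectation by at least $\varepsilon$, in a given direction. So the batch has an alarm with probability at most $KQ\lambda^{-10}$.
\end{enumerate}

\paragraph{Step 6 (Regret along the horizon).}
The regret of a batch is at most $Qw$. Surveys that are not good, and alarms in calm batches, therefore cost $O(T/w)$ in total. The leftover epochs cost at most $w$. Each round starts a batch with probability $1/Q$, so $\E\sum_j\xi_j\le\cV/Q$. The other contributions are as follows.

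\begin{itemize}
\item \emph{Delay.} Summing \eqref{eq:delay} gives at most $(1+o(1))\lambda(\cV+1)+Cw\cV$.

\item \emph{Exploration.} By (c), the first term on the right of \eqref{eq:expl} sums to at most $(1+o(1))\kappa H/\lambda$ over calm batches. In rough batches it is at most $C/\varepsilon$ per round. The other two terms sum to at most $CT/w+CQn\Lambda\cV$, and $Qn\Lambda=O(\lambda/\Lambda^2)$.

\item \emph{Drift within surveys and elimination.} The terms $w\xi$ in Lemmas \ref{lem:elim} and \ref{lem:survey} sum to at most $Cw\cV$.

\item \emph{First rounds of calm batches.} Averaging (a) over the epochs of the round, their remaining expected cost is at most $C\Lambda^3H/(Qw)=o(H/\lambda)$.

\item \emph{Other elimination.} Average Lemma~\ref{lem:elim} over the epochs of the round. Epochs with $g_t\le x_0$ contribute at most $CG/w$ in total. The others have $F(g_t)\le\Lambda/x_0\le1/\varepsilon$, and contribute at most $C/\varepsilon$ per round. By (b) and (c), apart from the events already counted, this contribution arises only in rough batches and before the first batch.

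\item \emph{Rough batches and the initial rounds.} What remains is $C/\varepsilon$ per round and $C\Lambda^2/\varepsilon$ per survey. The total is at most
\[
\left(\frac{8\Lambda\cV}\varepsilon+1\right)\frac{CQ}\varepsilon=O\left(\frac{\lambda\cV}{\Lambda^3}+\sqrt\lambda\right).
\]
\end{itemize}
Adding these bounds proves the proposition.\qed

\subsection*{Proof of Theorem \ref{thm:up}}

Here $\Lambda=(\frac12+o(1))\log(T/V)$ and $w^{-1/2}\ge\lambda^{-1/2}\ge V/T$. Let $N(x)=\#\{t:g_t\le x\}$. By \eqref{eq:class},
\[
H=T+\int_{\lambda^{-1/2}}^1\frac{N(x)}{x^2}\,dx\le T+\frac{MT\Lambda}2.
\]
Group the gaps by the dyadic scales $x=2^pw^{-1/2}$, $p\ge0$. Since $x_0\sqrt w\le\Lambda^6$,
\[
G\le\sum_{x\le x_0}N(2x)F(x)\le2MT\sum_{x\le x_0}\log(e\sqrt w\,x)=O\left(T(\log\Lambda)^2\right).
\]
With $w=\lceil\lambda/\sqrt\Lambda\rceil$, the second bracket in Proposition~\ref{prop} is $o(\lambda V+T\Lambda/\lambda)$. The regret is therefore at most
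\[
(1+o(1))\left[\lambda(V+1)+\frac{\kappa MT\log(T/V)}{4\lambda}\right]=(1+o(1))\Psi(V+1),
\]
as claimed.\qed

\subsection*{Proof of Theorem \ref{thm:alpha}}

\paragraph{Step 1 (Upper bounds).}
For $\alpha<1$, run elimination in every round, with $w=\lceil(T/V)^{2/(3+\alpha)}\rceil$. Summing over the same dyadic scales,
\[
\sum_tF(g_t)\le CT\sum_xx^{\alpha-1}\log(e\sqrt w\,x)=O\left(Tw^{(1-\alpha)/2}\right).
\]
Lemma~\ref{lem:elim} gives regret $O(wV+Tw^{-(1+\alpha)/2})$, which has the stated order.

For $\alpha>1$, use the Audit policy with $w=\lambda=\lceil\sqrt{T/V}\rceil$. The computations in the preceding proof now give $H=O(T)$ and $G=O(T\Lambda x_0^{\alpha-1})=o(T)$. By Proposition~\ref{prop}, the regret is $O(\sqrt{VT})$.

\paragraph{Step 2 (Lower bound for $\alpha<1$).}
We place a two-arm version of the construction of Besbes et al.\ (2019) on part of the horizon. Let $a=\frac18(V/T)^{1/(3+\alpha)}$ and $L=\lceil1/(64a^2)\rceil$. Take $\lfloor a^\alpha T/L\rfloor$ blocks of length $L$; their number tends to infinity. In each block, one of arms $1$ and $2$, chosen by a fresh fair coin, has Bernoulli mean $1/2+a$. All other arms have mean $1/2$. After the last block, the best arm has mean $1$ and the others have mean $0$.

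The variation is at most $64a^{3+\alpha}T+1/2\le V$. The gap equals $a$ on at most $a^\alpha T$ epochs and $1$ elsewhere, so \eqref{eq:class} holds. In each block, the relative entropy between the two possible laws of the observations is at most $4La^2/(1-4a^2)\le1/8$. By Pinsker's inequality, the block has expected regret at least $aL/4$. The total is of order $a^{1+\alpha}T$, as required.

\paragraph{Step 3 (Lower bound for $\alpha>1$).}
Let $a=1/8$ and $\lambda=8\sqrt{\kappa T/V}$. Follow the construction for Theorem~\ref{thm:low}, using $\lfloor(a/\varphi)^\alpha T/\ell\rfloor$ slots that all have gap $a$. Call slot $j$ open if $\varphi^2a\sum_{j'<j}\zeta_{j'}\le V/4$. This sum has mean at most $\kappa T/(\lambda^2a)=V/8$, so each slot is open with probability at least $1/2$.

The variation is at most $V/4+\varphi^2/8+1/2\le V$. Every gap is at least $a/\varphi$, and at most $(a/\varphi)^\alpha T$ gaps are below $1$. So \eqref{eq:class} holds. By Lemma~\ref{lem:slot}, the regret is at least of order $T/\lambda\asymp\sqrt{VT}$.\qed

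\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbasi-Yadkori, Y., A. Gy\"orgy, and N. Lazi\'c (2023). A new look at dynamic regret for non-stationary stochastic bandits. \emph{Journal of Machine Learning Research 24}.

Assaf, D. (1988). A dynamic sampling approach for detecting a change in distribution. \emph{Annals of Statistics 16}, 236--253.

Auer, P., P. Gajane, and R. Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}.

Auer, P. and R. Ortner (2010). UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica 61}, 55--65.

Besbes, O., Y. Gur, and A. Zeevi (2019). Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. \emph{Stochastic Systems 9}. arXiv:1405.3316.

Chen, Y., C.-W. Lee, H. Luo, and C.-Y. Wei (2019). A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. \emph{COLT}.

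Combes, R. and A. Proutiere (2014). Unimodal bandits: Regret lower bounds and optimal algorithms. \emph{ICML}. arXiv:1405.5096.

Fiandri, M., A. M. Metelli, and F. Trov\`o (2024). Sliding-window Thompson sampling for non-stationary settings. arXiv:2409.05181.

Garivier, A., P. M\'enard, and G. Stoltz (2019). Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research 44}, 377--399.

Garivier, A. and E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. \emph{ALT}.

Jia, S., Q. Xie, N. Kallus, and P. I. Frazier (2023). Smooth non-stationary bandits. \emph{ICML}. arXiv:2301.12366.

Krishnamurthy, R. and A. Gopalan (2021). On slowly-varying non-stationary bandits. arXiv:2110.12916.

Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics 6}, 4--22.

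Mammen, E. and A. B. Tsybakov (1999). Smooth discrimination analysis. \emph{Annals of Statistics 27}, 1808--1829.

Rigollet, P. and A. Zeevi (2010). Nonparametric bandits with covariates. \emph{COLT}.

Suk, J. (2024). Adaptive smooth non-stationary bandits. arXiv:2407.08654.

Suk, J. and S. Kpotufe (2022). Tracking most significant arm switches in bandits. \emph{COLT}.

Wald, A. (1947). \emph{Sequential Analysis}. Wiley.

Wei, C.-Y., Y.-T. Hong, and C.-J. Lu (2016). Tracking the best expert in non-stationary stochastic environments. \emph{NeurIPS}.

Zhang, X. (2026). Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs. arXiv:2610.26116.
\par}

\end{document}
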